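# How fast does Muon dissipate? The exact decay exponent on definable losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case exponent at which the Muon optimizer dissipates energy in its continuous-time limit. That limit is a damped Hamiltonian differential inclusion with damping $\gamma$ and nuclear-norm kinetic energy. For every locally Lipschitz loss definable in an o-minimal structure, a class that includes ReLU networks and transformers, the energy of every bounded trajectory approaches a critical value at least as fast as $e^{-(1/3-o(1))\gamma t}$. If the gradient is $\alpha$-Hölder, $1/3$ improves to $(1+\alpha)/(3+\alpha)$, which is $1/2$ for Lipschitz gradients. These exponents do not depend on the loss, its conditioning, its degeneracy or the dimension, and we prove that each of them is optimal. Gradient dominance is replaced by a geometric theorem: along any unit-speed path near a level set, a definable function satisfies an approximate convexity inequality against a comparator that moves at speed $1+o(1)$. The estimate is stable under discretization and noise. With one fixed schedule, it gives last-iterate rates $1/k$ for exact Muon on smooth definable losses and $\sqrt{\log\log k/k}$ for stochastic regularized Muon on nonsmooth ones. The leading constants depend on the loss only through bounds on its derivatives.

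## 1 Introduction

The speed of a first-order method is usually a property of the landscape. Gradient flow converges exponentially near a nondegenerate minimum, at a rate set by the smallest Hessian eigenvalue, and only like $t^{-j/(j-1)}$ on $x^{2j}$. The Kurdyka–Łojasiewicz inequality (Kurdyka, 1998) organizes these behaviors for tame functions, but the resulting rate changes from one loss to the next and is unknown for most networks.

Muon (Jordan et al., 2024) averages gradients into a momentum matrix and moves along its polar factor. Mustafi, Mukherjee and Sriperumbudur (2026) show that, when $1-\beta$ is $\gamma$ times the step size, a regularized form of this update becomes a damped Hamiltonian flow. Removing the regularization gives a differential inclusion, the hard Muon flow. They prove exponential convergence of the regularized flow under Polyak–Łojasiewicz (PL), upper-gradient and curvature hypotheses. Their exponent depends on the constants in these hypotheses and vanishes with the regularization. They identify verifying or replacing the PL and upper-gradient hypotheses for transformers as their main open problem.

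This leads to the question studied here: ***Is there a decay rate that Muon attains on every tame loss, and if so, what is it exactly?***

For convex losses, Maddison et al. (2018) show that a kinetic energy matched to the convex conjugate of the loss gives linear convergence at a loss-independent rate. Their Lyapunov function contains the term $\langle x-x_\star,p\rangle$, which relies on convexity toward a fixed minimizer. Without convexity or PL, the available results are of a different kind. Liu et al. (2026) prove an $O(1/T)$ bound on the smallest squared gradient along a smoothed Muon flow. Lai, Lin and Zhang (2026) prove asymptotic convergence of Muon on nonsmooth nonconvex losses when the momentum tends to one, without a rate; fixed momentum can fail even on convex Lipschitz losses (see also Parshakova et al., 2026). For subgradient methods on tame functions, Davis et al. (2020) prove asymptotic stationarity, and Chzhen and Schechtman (2026) obtain stationarity rates whose exponent depends on a stratification of the loss.

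We show that a universal rate exists and compute it. It is $\gamma/3$ for Lipschitz losses, $\gamma/2$ for losses with Lipschitz gradient, and $\gamma(1+\alpha)/(3+\alpha)$ in between. The upper bound replaces the minimizer $x_\star$ by a moving comparator. The exponent is determined by the speed of that comparator, so the main task is to bound this speed by $1+o(1)$ in every dimension. The matching examples are explicit trajectories on which momentum passes from one coordinate to the next as in a relay race.

The second goal of the paper is to carry the estimate over to the algorithm. Because the exponent is universal, one momentum schedule works for all definable losses. For a penalized transformer mixture-of-experts model, this gives rates that need no hypothesis on the trajectory.

## 2 The hard Muon flow on definable losses

Let $\Theta=\prod_b\mathbb R^{m_b\times n_b}$ be a finite product of matrix spaces, with Frobenius pairing $\langle\cdot,\cdot\rangle$ and Frobenius norm $|\cdot|$. Set $d=\dim\Theta$, $q=\sum_b\min(m_b,n_b)$, and
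$$
\|W\|=\max_b\|W^{(b)}\|_{\rm op},\qquad \|P\|_*=\sum_b\|P^{(b)}\|_{\rm nuc}.
$$
These norms are dual. Balls are closed, and balls and Lipschitz constants of paths refer to $\|\cdot\|$. The blockwise polar factor $\operatorname{Orth}(P)$ belongs to
$$
\partial\|P\|_*=\{V:\|V\|\le1,\ \langle V,P\rangle=\|P\|_*\}.
$$

**Assumption 1 (Definable loss).** The loss $f:\Theta\to\mathbb R$ is locally Lipschitz, and $D$ is a convex-valued conservative field for it (Bolte and Pauwels, 2021). That is, $D$ is locally bounded, has closed graph and nonempty convex values, and for every Lipschitz curve $y$ and almost every $t$,
$$
(f\circ y)'(t)=\langle g,y'(t)\rangle\quad\text{for all }g\in D(y(t)). \tag{1}
$$
The restrictions of $f$ and $D$ to each ball are definable in an o-minimal expansion of the real field.

Assumption 1 is in force throughout. It holds for real-analytic $f$ with $D=\{\nabla f\}$, for locally Lipschitz definable $f$ with the Clarke subdifferential, and for the fields that backpropagation computes on standard networks. A point $W$ is *critical* if $0\in D(W)$.

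Every such loss is said to have *regularity $0$*. It has *regularity $\alpha\in(0,1]$* if $D=\{\nabla f\}$ and $\nabla f$ is locally $\alpha$-Hölder.

A solution of the *hard Muon flow* with damping $\gamma>0$ is a locally Lipschitz curve satisfying, almost everywhere,
$$
\dot W_t\in-\partial\|P_t\|_*,\qquad \dot P_t\in\gamma\,(D(W_t)-P_t). \tag{2}
$$
Solutions need not be unique, and our upper bounds apply to all of them. The energy satisfies
$$
H_t:=f(W_t)+\gamma^{-1}\|P_t\|_*,\qquad \dot H_t=-\|P_t\|_*. \tag{3}
$$
Indeed, $s\mapsto\|P_s\|_*+\langle\dot W_t,P_s\rangle$ is minimal at $s=t$, so $\frac{d}{dt}\|P_t\|_*=-\langle\dot W_t,\dot P_t\rangle$ almost everywhere, and (1) gives (3). This is the unregularized form of the dissipation identity of Mustafi et al. (2026); it is also used by Lai et al. (2026).

## 3 The universal decay exponent

Define
$$
\theta_\alpha=\frac{1+\alpha}{3+\alpha},\qquad\text{so that}\qquad\theta_0=\frac13,\quad\theta_1=\frac12 .
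$$

**Theorem 1 (Universal exponential decay).** *Let $f$ have regularity $\alpha\in[0,1]$, and let $0<\theta<\theta_\alpha$.*

*(i) For every ball $B$ and every $c\in\mathbb R$ there is $E_*>0$ with the following property. If a solution of (2) has $W_t\in B$ for all $t\ge0$, and $H_0\le c+E$ with $0<E\le E_*$, then*
$$
f(W_t)-c\le H_t-c\le 2E\,e^{-\theta\gamma t}\qquad(t\ge0).
$$

*(ii) Along every solution with $W_t$ bounded, $P_t\to0$, all cluster points of $W_t$ are critical, and $f(W_t)$ converges to a limit $f_\infty$. Moreover,*
$$
0\le H_t-f_\infty=O(e^{-\theta\gamma t}),\qquad \int_t^\infty|f(W_s)-f_\infty|\,ds=O(e^{-\theta\gamma t}).
$$

If $f$ is coercive, every solution is bounded by (3).

**Theorem 2 (Optimality of the exponent).** *Let $\alpha\in[0,1]$, $\gamma>0$ and $\theta_\alpha<\lambda<\frac{1+\alpha}{2+\alpha}$. There are a loss $f\ge0$ of regularity $\alpha$ on a space of square matrices and a bounded solution of (2) such that*
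$$
f(W_t)=f(W_0)\,e^{-\lambda\gamma t}>0\qquad\text{for all }t\ge0 .
$$

Together, the two theorems give
$$
\inf\ \liminf_{t\to\infty}\frac{-\log(H_t-f_\infty)}{\gamma t}=\frac{1+\alpha}{3+\alpha},
$$
where the infimum is over all dimensions, all losses of regularity $\alpha$ and all bounded solutions of (2).

**Remark 1 (What depends on the loss).** The landscape enters only through the threshold $E_*$ and the time needed to get below it. Our proof does not make $E_*$ effective. The limit $f_\infty$ is a critical value and need not be the minimum.

## 4 A moving comparator in place of gradient dominance

A convex function with minimizer $u$ satisfies $\langle g,x-u\rangle\ge f(x)-\min f$ for every subgradient $g$ at $x$. The next theorem recovers this inequality for definable functions, at any level $c$, by letting $u$ move.

**Theorem 3 (Unit-speed comparator).** *Fix a ball $B$, a level $c\in\mathbb R$, a rational $m\ge1$ and $\delta>0$. There is $\ell_*>0$ such that the following holds for $0<\ell\le\ell_*$. Let $x:[0,1]\to B$ be $1$-Lipschitz with $f(x_t)\le c+\ell^m$, and let $g_t\in D(x_t)$, for all $t$. Then there is a $(1+\delta)$-Lipschitz path $u:[0,1]\to\Theta$ such that, for all $t$, $\|x_t-u_t\|\le\delta$ and*
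$$
\langle g_t,x_t-u_t\rangle\ \ge\ m\,(f(x_t)-c)-\delta\big(\ell^m+|f(x_t)-c|+\ell\|g_t\|_*\big). \tag{4}
$$

Here is an outline of how this produces the exponent; Appendix A.5 has the proof. Take $\gamma=1$ and $m=1+\alpha$. This choice of $m$ makes the last error term in (4) negligible on average. Since $g=\dot P+P$ and $W-u$ is small, integration by parts gives, up to small errors,
$$
m\int(f-c)\ \le\ -\int\langle P,\dot W-\dot u\rangle\ \le\ 2\int\|P\|_* .
$$
So on average at least a fraction $m/(m+2)=\theta_\alpha$ of the excess energy is kinetic, and (3) dissipates that fraction. The number $2$ is the speed of the parameters plus the speed of the comparator. Theorem 2 shows that both contributions are needed.

**Remark 2 (How the dimension disappears).** We build $u$ with the finiteness principle for Lipschitz selections of Fefferman and Shvartsman (2018), which loses a factor depending on $d$. We therefore first construct an explicit $1$-Lipschitz candidate, by averaging straightened copies of $x$ over the scales between $\ell$ and $1$. The finiteness principle is applied only to a correction whose Lipschitz constant is arbitrarily small.

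Three of the other ingredients are classical. Testing an inequality on definable curves is standard in the Łojasiewicz theory. Finding a scale at which a Lipschitz path is nearly straight is the usual martingale argument of quantitative differentiation. Moving comparators are familiar from dynamic regret (Zinkevich, 2003).

## 5 Discrete-time and stochastic Muon

In this section $P_1=0$, and the step size is $h_k=(1-\beta_k)/\gamma$. Constants $C_\theta$ and $C_a$ depend only on their subscripts. Exact Muon is the iteration
$$
P_{k+1}=\beta_kP_k+(1-\beta_k)\nabla f(W_k),\qquad W_{k+1}=W_k-h_k\operatorname{Orth}(P_{k+1}). \tag{5}
$$

**Theorem 4 (Exact Muon on smooth losses).** *Let $f$ have regularity $1$. Suppose the iterates (5) stay in a ball $B$ on which $\|\nabla f\|_*\le G$ and $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$.*

*(i) For $0<\theta<1/2$ and $c\in\mathbb R$ there are $E_*,h_*>0$, independent of the run, with the following property. If $\beta_k\equiv\beta=1-\gamma h$ with $0<h\le h_*$, and $f(W_j)+\gamma^{-1}\|P_j\|_*\le c+E_*$, then for $k\ge j$,*
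$$
f(W_k)-c\le C_\theta\big(E_*e^{-\theta(1-\beta)(k-j)}+(G+L/\gamma)\,h\big).
$$

*(ii) If $\beta_k=k/(k+a)$ with $a>2$, then $f(W_k)$ converges to a critical value $f_\infty$, and*
$$
\limsup_{k\to\infty}\ k\,(f(W_k)-f_\infty)\le C_a\,(G+L/\gamma)/\gamma .
$$

For nonsmooth losses and noisy gradients we use the regularized map $\operatorname{Orth}_\varepsilon$ of Mustafi et al. (2026), which replaces each singular value $\sigma$ by $\sigma/\sqrt{\sigma^2+\varepsilon^2}$. Following Cutkosky, Mehta and Orabona (2023), we query the gradient at a random point of the current step:
$$
\begin{aligned}
W_{k+1}&=W_k-h_k\operatorname{Orth}_{\varepsilon_k}(P_k),\\
P_{k+1}&=\beta_kP_k+(1-\beta_k)\,\mathsf g\big(W_k+s_k(W_{k+1}-W_k),\,\xi_k\big).
\end{aligned} \tag{6}
$$
The $s_k$ are uniform on $[0,1]$, the $\xi_k$ are identically distributed, and all are independent. The oracle $\mathsf g$ is measurable and satisfies $\mathbb E\,\mathsf g(y,\xi_1)\in D(y)$ and $|\mathsf g(y,\xi)|\le\Gamma(\|y\|)$, for a positive nondecreasing function $\Gamma$.

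**Theorem 5 (Stochastic Muon on nonsmooth losses).** *Let $\beta_k=k/(k+a)$ with $a>3/2$, and let $\varepsilon_k=\varepsilon_1/\sqrt k$ with $\varepsilon_1>0$. Fix $R>0$. Almost surely on the event $\{\sup_k\|W_k\|\le R\}$, the values $f(W_k)$ converge to a critical value $f_\infty$, and*
$$
\limsup_{k\to\infty}\sqrt{\frac{k}{\log\log k}}\ \big(f(W_k)-f_\infty\big)\le \frac{C_a\sqrt q\ \Gamma(R)}{\gamma}.
$$
*If $f$ is coercive and $\Gamma$ is bounded by a polynomial, the iterates are almost surely bounded.*

**Remark 3 (Role of the universal exponent).** Under these schedules the flow rate $e^{-\theta\gamma t}$ becomes $k^{-\theta a}$. The conditions $a>2$ and $a>3/2$ make this term smaller than the discretization error and the noise, respectively. A loss-dependent exponent would require a loss-dependent $a$. Here $\beta_k=k/(k+3)$ works in both theorems for every loss.

## 6 Transformer mixture-of-experts models

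Consider the model of Mustafi et al. (2026, Section 6): $N$ attention and feed-forward experts, softmax-normalized routing, and cross-entropy loss $J_N$ on a finite training set. Let the router scores be computed by a feed-forward network, and let each activation be ReLU, tanh, SiLU or GELU. Their particle force is the gradient of $NJ_N$ in our pairing. We train $f=NJ_N+\mu|W|^2$ with $\mu>0$, using backpropagation.

**Corollary 1 (Transformer mixture-of-experts).** *For every $N$, training set and initialization, every solution of (2) satisfies Theorem 1(ii) for all $\theta<1/3$. If ReLU is not used, this holds for all $\theta<1/2$. With independent uniform mini-batches and the schedule of Theorem 5, almost surely $f(W_k)$ converges to a critical value $f_\infty$ and $f(W_k)\le f_\infty+O(\sqrt{\log\log k/k})$.*

## 7 Conclusion

On definable losses, the worst-case asymptotic decay exponent of the hard Muon flow is exactly $\gamma(1+\alpha)/(3+\alpha)$. It depends only on the damping and the regularity class. A unit-speed comparator takes the place of gradient dominance, and the same comparator controls the discrete and stochastic algorithms.

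## A Technical appendices

### A.1 Results used and normalization

We use the following facts about o-minimal structures (van den Dries, 1998).

- First-order formulas built from definable sets define definable sets. Definable sets are Borel, and definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable family of nonempty sets has a definable selection (*definable choice*).
- A definable function of one variable is piecewise $C^1$ and monotone. In a definable family of such functions, the number of pieces is uniformly bounded.

We also use two further theorems.

**Finiteness principle** (Fefferman and Shvartsman, 2018, Theorem 1.2). Let $F$ assign a nonempty compact convex subset of a $d$-dimensional normed space to each point of a metric space. If the restriction of $F$ to every set of at most $2^d$ points has a $\lambda$-Lipschitz selection, then $F$ has a $C_d\lambda$-Lipschitz selection, where $C_d$ depends only on $d$.

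**Martingale inequality** (Pinelis, 1994, Theorem 3.5). If a Hilbert-space martingale $M$ starts at zero and its increments have norms at most $c_j$, then $\mathbb P(\sup_k|M_k|\ge z)\le2\exp\big(-z^2/(2\sum_jc_j^2)\big)$.

Replace $W$ by $\gamma W$, time $t$ by $\gamma t$, and $f$ by $\gamma f(\cdot/\gamma)$. Gradients and momenta are unchanged, and the damping becomes $1$. **We take $\gamma=1$ in all proofs.** Undoing the scaling gives the stated dependence on $\gamma$.

In Appendices A.2–A.4 we fix $B$, $m$ and $\delta\in(0,1)$, and subtract $c$ from $f$ so that $c=0$. For $0<\ell<1$ put
$$
n=2^d,\qquad \mathcal E(y)=\ell^m+|f(y)|,\qquad \omega_\ell(r)=\min\Big\{1,\max\Big\{0,\frac{\log r}{\log\ell}\Big\}\Big\},\qquad\omega_\ell(0)=1 .
$$
"For small $\ell$" means below a threshold that depends only on $f,D,B,m,\delta$.

### A.2 Dilating finitely many points

**Lemma 1 (Definable germs).** *Let $\phi$ be a bounded definable map from $(0,s_0)$ to $\mathbb R$ or to $\Theta$. As $s\downarrow0$,*
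$$
s\phi'(s)\to0,\qquad s\phi'(s)=\omega_s(\|\phi(s)\|)\,\phi(s)+o(\|\phi(s)\|+s).
$$

*Proof.* Suppose first that $\phi$ is scalar. The definable function $s\phi'(s)$ has a limit in $[-\infty,\infty]$. A nonzero limit would make $\phi$ unbounded, which proves the first claim.

If $\phi/s$ is bounded near $0$, the first claim applied to $\phi/s$ gives $s\phi'=\phi+o(s)$. Also $\omega_s(|\phi|)\to1$, so the second claim holds. Otherwise $|\phi|/s\to\infty$. By l'Hôpital's rule, $\log|\phi|/\log s$ has the same limit as the definable function $s\phi'/\phi$. This limit lies in $[0,1]$, because $s\le|\phi|\le C$ for small $s$. The second claim follows again.

If $\phi$ is vector-valued, each coordinate $\phi_j$ is either comparable to $\|\phi\|$ or is $o(\|\phi\|)$. In both cases $(\omega_s(|\phi_j|)-\omega_s(\|\phi\|))\phi_j=o(\|\phi\|)$, so the scalar case suffices. ∎

**Lemma 2 (Dilation).** *For small $\ell$ the following holds. Given $y_1,\dots,y_n\in B$ with $f(y_i)\le\ell^m$, and $g_i\in D(y_i)$, there are $Z_1,\dots,Z_n\in\Theta$ with*
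$$
\|Z_i\|\le\delta,\qquad \langle g_i,Z_i\rangle\ge mf(y_i)-\delta\,\mathcal E(y_i), \tag{7}
$$
$$
\big\|Z_i-Z_k-\omega_\ell(\|y_i-y_k\|)(y_i-y_k)\big\|\le\delta(\|y_i-y_k\|+\ell). \tag{8}
$$

*Proof.* Fix an integer $M\ge3/\delta$. The function $M^{-1}\#\{1\le j\le M:r\le\ell^{j/M}\}$ is semialgebraic in $(r,\ell)$ and within $\delta/3$ of $\omega_\ell(r)$. It suffices to prove the statement with this function in place of $\omega_\ell$, and with $2\delta/3$ in place of $\delta$ in (8). The modified statement is a definable condition on $\ell$.

If it fails for arbitrarily small $\ell$, it fails on an interval $(0,\ell_0)$. Choose counterexamples $y_i(\ell),g_i(\ell)$ definably, and put $Z_i=\ell\,y_i'(\ell)$. Lemma 1, applied to $y_i$ and to $y_i-y_k$, gives $\|Z_i\|\le\delta$ and the modified (8) for small $\ell$.

Now let $s=\ell^m$ and $\phi(s)=f(y_i(s^{1/m}))$. By (1) and Lemma 1, for almost every small $\ell$,
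$$
\langle g_i,Z_i\rangle=m\,s\phi'(s)=m\,\omega_s(|\phi|)\,\phi+o(\mathcal E(y_i)).
$$
If $0\le\phi\le s$ then $\omega_s(|\phi|)=1$. If $\phi<0$ then $\omega_s(|\phi|)\phi\ge\phi$. So (7) holds too, contradicting the choice of the counterexamples. ∎

### A.3 Flat directions

Let $0<\Lambda\le1$. Call $w\in\Theta$ *$\Lambda$-flat at $z$* if, for all $y_1,\dots,y_n\in B$ with $\|y_i-z\|\le\Lambda$ and all $g_i\in D(y_i)$, there are $e_1,\dots,e_n\in\Theta$ with
$$
\|e_i-w\|\le\delta,\qquad \Lambda\|e_i-e_k\|\le\delta(\|y_i-y_k\|+\ell),\qquad \Lambda|\langle g_i,e_i\rangle|\le\delta\,\mathcal E(y_i). \tag{9}
$$
This is a definable condition on $(w,z,\Lambda,\ell)$. The zero vector is flat at every point.

**Lemma 3 (A direction is flat along most of a thin tube).** *There is a constant $C_0$ such that the following holds for all $\ell\le1/2$, $\Lambda\in(0,1]$, $R>0$ and $z_0,w\in\Theta$. Let $\Sigma$ be the set of $s\in[0,1]$ for which $w$ fails to be $\Lambda$-flat at some $z$ with $\|z-z_0-sw\|\le R$. Then*
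$$
|\Sigma|\le C_0\,\delta^{-1}\big(R+\Lambda\log(1/\ell)\big).
$$

*Proof.* For $s\in\Sigma$, choose $y_i(s),g_i(s)$ that witness the failure, definably in $s$ and in the parameters $(\ell,\Lambda,R,z_0,w)$. Then $\|y_i(s)-z_0-sw\|\le R+\Lambda$.

Up to finitely many points, $\Sigma$ is a union of open intervals on which the $y_i$ are $C^1$ and the following functions are monotone: the coordinates of $y_i(s)-z_0-sw$, the coordinates of $y_i-y_k$, and $f\circ y_i$. The number of intervals is bounded independently of the parameters.

On these intervals the vectors $e_i=y_i'(s)$ must violate (9). By (1), for almost every $s\in\Sigma$,
$$
\delta\le\sum_i\|y_i'-w\|+\Lambda\sum_{i,k}\frac{\|y_i'-y_k'\|}{\|y_i-y_k\|+\ell}+\Lambda\sum_i\frac{|(f\circ y_i)'|}{|f\circ y_i|+\ell^m}.
$$
Integrate over one interval. By monotonicity, the first sum contributes at most $C(R+\Lambda)$. For a monotone $\phi$ with $|\phi|\le A$ and any $b>0$, we have $\int|\phi'|/(|\phi|+b)\le2\log(1+A/b)$. Applying this coordinatewise bounds the other two contributions by $C\Lambda\log(1/\ell)$. Summing over the intervals proves the lemma. ∎

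**Lemma 4 (Straightening a path).** *For small $\ell$ the following holds. Let $x:[0,1]\to B$ be $1$-Lipschitz and $0<\Lambda\le\log^{-2}(1/\ell)$. There is a measurable $w:[0,1]\to\Theta$ with finitely many values such that $\|w_t\|\le1$, $w_t$ is $\Lambda$-flat at $x_t$ for every $t$, and*
$$
\Big\|\int_s^t(w-\dot x)\Big\|\le\delta(t-s)+4\Lambda\log^2(1/\ell)\qquad(s\le t). \tag{10}
$$

*Proof.* Extend $x$ by a constant for $t\ge1$, and cover $[0,1]$ by consecutive intervals $I$ of length $\Lambda\log^2(1/\ell)$. Fix such an $I$ and an integer $Q\ge2$. Let $v^j$ be the conditional expectation of $\dot x$ on the partition of $I$ into $Q^j$ equal intervals.

The differences $v^{j+1}-v^j$ are orthogonal in $L^2(I)$, and $|\dot x|^2\le q$. So some $j<Q^2$ satisfies $\int_I|v^{j+1}-v^j|^2\le q|I|/Q^2$. For this $j$,
$$
\int_I\|v^{j+1}-v^j\|\le\sqrt q\,|I|/Q .
$$
Let $A$ be an interval of generation $j$, with left endpoint $t_A$, and let $w_A$ be the value of $v^j$ on $A$. For $t\in A$,
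$$
\|x_t-x_{t_A}-(t-t_A)w_A\|\le R_A:=\int_A\|v^{j+1}-v^j\|+2|A|/Q .
$$
Indeed, at endpoints of generation $j+1$ the vector on the left equals $\int_{t_A}^t(v^{j+1}-v^j)$, and it is $2$-Lipschitz in $t$.

For $t\in A$, put $w_t=w_A$ if $w_A$ is $\Lambda$-flat at $x_t$, and $w_t=0$ otherwise. By Lemma 3, the second case occurs on a Borel subset of $I$ of measure at most
$$
\frac{C_0}{\delta}\sum_A\big(R_A+\Lambda\log(1/\ell)\big)\le\frac{C_0}{\delta}\Big(\frac{\sqrt q+2}{Q}+\frac{Q^{Q^2}}{\log(1/\ell)}\Big)|I| .
$$
Choose $Q$ large and then $\ell$ small, so that this is at most $\delta|I|$. Since $\int_Iv^j=\int_I\dot x$, we get $\|\int_I(w-\dot x)\|\le\delta|I|$. An interval $[s,t]$ consists of whole intervals $I$ and at most two partial ones, which gives (10). ∎

### A.4 Proof of Theorem 3

**Step 1: the candidate.** Fix an integer $J\ge n/\delta$, and set $\Lambda_j=\ell^{j/J}$ for $1\le j\le J$. For small $\ell$, Lemma 4 gives a function $w^j$ at each scale $\Lambda_j$. Define
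$$
\Xi^j_t=x_0+\int_0^tw^j,\qquad U_t=\frac1J\sum_{j=1}^J\Xi_t^j .
$$
Then $U$ is $1$-Lipschitz, and $\|U_t-x_t\|\le2\delta$ for small $\ell$. We look for a correction in the compact convex sets
$$
F(t)=\big\{\zeta:\ \|\zeta\|\le4\delta,\ \ \langle g_t,x_t-U_t+\zeta\rangle\ge mf(x_t)-2\delta\,\mathcal E(x_t)\big\}.
$$
We claim that for any $t_1\le\dots\le t_n$ there are $\zeta_i\in F(t_i)$ with
$$
\|\zeta_i-\zeta_k\|\le12\,\delta\,(|t_i-t_k|+\ell). \tag{11}
$$

**Step 2: construction on $n$ times.** Apply Lemma 2 to the points $x_{t_i}$ and the vectors $g_{t_i}$, obtaining $Z_i$.

For each $j$, divide the times into clusters by cutting at every consecutive gap larger than $\Lambda_j/n$. A cluster spans an interval $[t_-,t_+]$ of length at most $\Lambda_j$. For $t$ in this interval, all points $x_{t_i}$ of the cluster lie within $\Lambda_j$ of $x_t$. Flatness of $w^j_t$ therefore gives vectors $e_i(t)$ satisfying (9) for the cluster. They can be chosen to depend only on the value of $w_t^j$, so they are measurable in $t$.

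Put $Y_i^j=\int_{t_-}^{t_i}e_i(t)\,dt$. By (9),
$$
\|Y_i^j\|\le2\Lambda_j,\qquad|\langle g_{t_i},Y_i^j\rangle|\le\delta\,\mathcal E(x_{t_i}). \tag{12}
$$
For $t_k\le t_i$ in the same cluster, (9) also gives
$$
\big\|Y_i^j-Y_k^j-(\Xi^j_{t_i}-\Xi^j_{t_k})\big\|=\Big\|\int_{t_k}^{t_i}(e_i-w^j)+\int_{t_-}^{t_k}(e_i-e_k)\Big\|\le2\delta(t_i-t_k+\ell). \tag{13}
$$
Define
$$
\zeta_i=Z_i-\frac1J\sum_{j=1}^J\big(x_{t_i}-\Xi_{t_i}^j+Y_i^j\big).
$$
Then $x_{t_i}-U_{t_i}+\zeta_i=Z_i-J^{-1}\sum_jY^j_i$, and $\|\zeta_i\|\le3\delta+2\Lambda_1$. By (7) and (12), $\zeta_i\in F(t_i)$ for small $\ell$.

**Step 3: proof of (11).** Fix $i,k$ and put $\tau=|t_i-t_k|$. Write $\Delta$ for the difference of a quantity between the indices $i$ and $k$, and let $R^j=\Delta x-\Delta\Xi^j+\Delta Y^j$. For small $\ell$, there are three cases.

- (a) If $\tau\le\Lambda_j/n$, the two times share a cluster, and (13) gives $\|R^j-\Delta x\|\le2\delta(\tau+\ell)$.
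- (b) If $\tau\ge\Lambda_j\log^3(1/\ell)$, then (10) and (12) give $\|R^j\|\le2\delta\tau$.
- (c) Otherwise $\|R^j\|\le2\tau+4\Lambda_j\le6n\tau$. This happens for at most one $j$, because $\Lambda_j/\Lambda_{j+1}=\ell^{-1/J}$ exceeds $n\log^3(1/\ell)$.

Exactly $\lfloor J\omega_\ell(\tau)\rfloor$ indices satisfy $\tau\le\Lambda_j$. So the number of indices in case (a) is within $2$ of $J\omega_\ell(\tau)$, and
$$
\Big\|\frac1J\sum_jR^j-\omega_\ell(\tau)\Delta x\Big\|\le2\delta(\tau+\ell)+\frac{6n+2}{J}\,\tau\le10\,\delta(\tau+\ell).
$$
Since $\|\Delta x\|\le\tau$, we also have, for $\Delta x\neq0$ and small $\ell$,
$$
\big|\omega_\ell(\|\Delta x\|)-\omega_\ell(\tau)\big|\,\|\Delta x\|\le\frac{\|\Delta x\|\log(\tau/\|\Delta x\|)}{\log(1/\ell)}\le\delta\tau .
$$
As $\Delta\zeta=\Delta Z-J^{-1}\sum_jR^j$, these two bounds and (8) prove (11).

**Step 4: selection.** Give $[0,1]$ the metric in which distinct times $s,t$ are at distance $|t-s|+\ell$. By the claim and the finiteness principle, there are $\zeta_t\in F(t)$ with
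$$
\|\zeta_t-\zeta_s\|\le C\delta(|t-s|+\ell),\qquad C=12C_d .
$$
Let $\tilde\zeta$ interpolate $\zeta$ linearly on a uniform grid whose mesh lies in $[\ell,2\ell]$. Then $\tilde\zeta$ is $2C\delta$-Lipschitz, $\|\tilde\zeta_t\|\le4\delta$, and $\|\tilde\zeta_t-\zeta_t\|\le3C\delta\ell$.

The path $u=U-\tilde\zeta$ is $(1+2C\delta)$-Lipschitz, lies within $6\delta$ of $x$, and satisfies
$$
\langle g_t,x_t-u_t\rangle\ge mf(x_t)-2\delta\,\mathcal E(x_t)-3C\delta\,\ell\|g_t\|_* .
$$
Since $C$ does not depend on $\delta$, starting from a smaller $\delta$ proves the theorem. ∎

### A.5 Approximate solutions and proof of Theorem 1

Let $x$ be a $1$-Lipschitz path on an interval, let $g_t\in D(x_t)$ be measurable, and let $p$ be bounded and measurable. Put $K_t=\|p_t\|_*$ and $H_t=f(x_t)+K_t$. We call $(x,p)$ an *$r$-solution* if, for all $s\le t$ in the interval,
$$
\Big\|p_t-p_s-\int_s^t(g-p)\Big\|_*\le r,\qquad H_t-H_s+\int_s^tK\le r. \tag{14}
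$$
Solutions of (2) with $W$ bounded are $0$-solutions.

**Lemma 5 (One time window).** *Let $f$ have regularity $\alpha$, and let $0<\theta<\theta_\alpha$. There are $T,\kappa\in(0,1]$, depending only on $\theta$ and $\alpha$, such that for every ball $B$ and level $c$ there is $E_*>0$ with the following property. If an $r$-solution on $[0,T]$ has $x_t\in B$, $H_0-c\le E$ and $r\le\kappa E$, where $0<E\le E_*$, then $H_T-c\le e^{-\theta T}E$.*

*Proof.* Decreasing $\alpha$ slightly if necessary, we may assume that $m=1+\alpha$ is rational. Choose $T$ and $\kappa$ with
$$
1+4\kappa\le(1+\theta_\alpha T)\,e^{-\theta T}.
$$
Take $c=0$, and assume $H_T\ge0$, since otherwise there is nothing to prove. Below, $C$ may depend on $f,D,B,m,T$, but not on $E$, on the solution, or on the number $\delta\in(0,1/4)$ chosen at the end.

By (14), $H_T-r\le H_t\le E+r$ for all $t$, and
$$
I:=\int_0^TK\le E+r-H_T\le2E. \tag{15}
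$$
In particular $|H_t|\le2E$, $f(x_t)\le2E$ and $\int_0^T|f(x_t)|\,dt\le4E$. Define $\ell$ by $\ell^m=2E$. We may assume $\ell\le T$.

We first bound the gradient term in (4). For $|s-t|\le\ell$ we have $\|g_s-g_t\|_*\le C\ell^\alpha$; when $\alpha=0$ this is boundedness of $D$ on $B$. So for $t\le T-\ell$, (14) gives
$$
\ell\|g_t\|_*\le\Big\|\int_t^{t+\ell}g\Big\|_*+C\ell^m\le K_t+K_{t+\ell}+I+r+CE .
$$
Integrate over $[0,T-\ell]$. The remaining interval contributes at most $C\ell^2\le C\ell^m$, since $m\le2$. Hence
$$
\ell\int_0^T\|g_t\|_*\,dt\le CE. \tag{16}
$$

Extend $x$ and $g$ by constants to $[0,1]$. If $E_*$ is small enough in terms of $\delta$, Theorem 3 gives a comparator $u$. Put $X=x-u$, so that $\|X\|\le\delta$ and $\|\dot X\|\le2+\delta$. By (15), there are $s\in[0,\sqrt\delta\,T]$ and $t\in[T-\sqrt\delta\,T,T]$ with $K_s,K_t\le2E/(\sqrt\delta\,T)$.

The Lipschitz function $\tilde p_\tau=p_0+\int_0^\tau(g-p)$ satisfies $\|\tilde p-p\|_*\le r$. Integrating by parts,
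$$
\begin{aligned}
\int_s^t\langle g,X\rangle&=\big[\langle\tilde p,X\rangle\big]_s^t-\int_s^t\langle\tilde p,\dot X\rangle+\int_s^t\langle p,X\rangle\\
&\le\delta(K_s+K_t+2r)+(2+\delta)(I+r)+\delta I\\
&\le2(I+r)+C\sqrt\delta\,E .
\end{aligned}
$$
With (4) and (16), this gives $m\int_s^tf(x)\le2(I+r)+C\sqrt\delta\,E$. Since $1+2/m=1/\theta_\alpha$,
$$
(t-s)(H_T-r)\le\int_s^tH\le I/\theta_\alpha+2r+C\sqrt\delta\,E .
$$
As $T-(t-s)\le2\sqrt\delta$, it follows that $TH_T\le I/\theta_\alpha+3r+C\sqrt\delta\,E$. Multiply by $\theta_\alpha\le1/2$ and insert (15):
$$
(1+\theta_\alpha T)H_T\le(1+3\kappa+C\sqrt\delta)\,E .
$$
Choosing $\delta$ with $C\sqrt\delta\le\kappa$ finishes the proof. ∎

**Lemma 6 (Iteration).** *In the setting of Lemma 5, let $x_t\in B$ for $t\ge t_0$. Suppose that $(x,p)$ is a $\varrho(t)$-solution on $[t,t+1]$ for each $t\ge t_0$, where $\varrho\le\kappa E_*$. If $H_{t_0}-c\le E$ with $0<E\le E_*$, then for $t\ge t_0$,*
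$$
H_t-c\le4\max\Big\{Ee^{-\theta(t-t_0)},\ \kappa^{-1}\sup_{t_0\le s\le t}e^{-\theta(t-s)}\varrho(s)\Big\}.
$$
*If $\varrho\equiv0$, the factor $4$ can be replaced by $2$.*

*Proof.* Put $E_0=\max\{E,\varrho(t_0)/\kappa\}$ and $E_i=\max\{e^{-\theta T}E_{i-1},\varrho(t_0+iT)/\kappa\}$. By Lemma 5 and induction, $H_{t_0+iT}-c\le E_i\le E_*$. On the next window, (14) gives $H_t-c\le E_i+\varrho(t_0+iT)\le2E_i$. Unrolling the recursion and using $e^{\theta T}\le2$ gives both bounds. ∎

**Lemma 7 (Limits).** *Suppose that $x$ is bounded and that $(x,p)$ is a $\varrho(t)$-solution on $[t,\infty)$ for all large $t$, with $\varrho(t)\to0$. Then $p_t\to0$, $H_t$ and $f(x_t)$ converge to the same limit, and all cluster points of $x_t$ are critical.*

*Proof.* The function $H$ is bounded, and $\limsup_tH_t\le H_s+\varrho(s)$ for large $s$. So $H$ converges, and $\int^\infty K<\infty$ by (14). Also $\|p_t-p_s\|_*\le C(t-s)+\varrho(s)$ for $s\le t$. Together these force $p_t\to0$.

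Now (14) shows that $\int_t^{t+\tau}g\to0$ for each $\tau>0$. If $\bar x$ is a cluster point, then $0$ lies in the closed convex hull of $\bigcup_{\|y-\bar x\|\le2\tau}D(y)$ for every $\tau>0$. Since $D$ is upper semicontinuous with compact convex values, $0\in D(\bar x)$. ∎

*Proof of Theorem 1.* Part (i) is Lemma 6 with $\varrho\equiv0$. For (ii), Lemma 7 gives the qualitative statements, and $H_t\downarrow f_\infty$ by (3). Apply (i) with $c=f_\infty$, starting from a time at which $H_t\le c+E_*$. Finally, $|f(W_s)-f_\infty|\le H_s-f_\infty+K_s$ and $\int_t^\infty K=H_t-f_\infty$, which gives the integral bound. ∎

### A.6 Proof of Theorem 2

We construct the example on a space $\mathbb R^M$ with the sup norm. Placing the coordinates on the diagonal of an $M\times M$ matrix, and letting $f$ depend only on that diagonal, gives a matrix solution of (2). All coordinates of the momentum will be nonnegative. The first inclusion in (2) then asks that every coordinate have speed at most $1$, and that coordinates with positive momentum have velocity $-1$.

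Put
$$
m=1+\alpha,\qquad b=\lambda/m,\qquad\nu=(1-\lambda)/b .
$$
The hypothesis on $\lambda$ is equivalent to $1<\nu<2$. Fix an integer $n$ with $\nu n<2(n-4)$. For a small $\rho>0$, let $\phi(t)=\rho e^{-bt}$. Below, $o(1)$ refers to $\rho\downarrow0$ and is uniform in the index $l$.

**Step 1: the timetable.** Starting from $t_0=y_0=0$, define
$$
s_l=\phi(t_l)e^{-by_l},\qquad t_{l+1}=t_l-\frac{\log(1-bs_l)}{1-\lambda},\qquad\delta_l=\mathbf 1_{\{y_l\ge1\}},
$$
$$
y_{l+1}=y_l+s_l-(t_{l+1}-t_l)-\delta_l .
$$
If $y_l\ge0$, then $s_l\le\rho$ and
$$
t_{l+1}-t_l=(1+o(1))\,s_l/\nu<s_l. \tag{17}
$$
By induction, $0\le y_l\le1+\rho$ for all $l$, and $y_{l+1}\le2\rho$ whenever $\delta_l=1$. So $s_l$ is comparable to $\phi(t_l)$, and $t_l\to\infty$.

The lines $z_l(t)=y_l-(t-t_l)$ satisfy, for all $t$,
$$
z_{l+1}(t)-z_l(t)+\delta_l=s_l,\qquad e^{bz_l(t)}s_l=\phi(t). \tag{18}
$$
Divide the indices into *laps*, each ending at an index with $\delta_l=1$. Within a lap, $y_{l+1}-y_l=(\nu-1+o(1))(t_{l+1}-t_l)$. So each lap lasts $1/(\nu-1)+o(1)$, and $1/(\nu-1)>1$.

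**Step 2: the runners.** Divide the coordinates of $x\in\mathbb R^{2n}$ into two teams of size $n$. The teams take alternate laps. Within a lap, assign the indices $l$ cyclically to the coordinates $i_l$ of its team. Require
$$
x_{i_l}(t)=z_l(t)\qquad\text{on the duty interval }[t_{l-2},t_{l+2}],
$$
where $t_l=0$ for $l<0$. Between duties, interpolate linearly. Before its first duty, a coordinate is constant.

We check that all speeds are at most $1$ for small $\rho$. Suppose that consecutive duties $l$ and $l+n$ of a coordinate lie in one lap. Then $s_j=(1+o(1))s_l$ for $l\le j\le l+n$. By (17), the time available between the duties is
$$
\mathcal T=t_{l+n-2}-t_{l+2}=(n-4+o(1))\,s_l/\nu .
$$
By (18), the required displacement is $(n+o(1))s_l-\mathcal T$. This lies in $[-\mathcal T,\mathcal T]$ because $\nu n<2(n-4)$.

If consecutive duties lie in different laps, a whole lap of the other team separates them. The time available is at least $1/(\nu-1)-o(1)$, and the distance is at most $1+o(1)$. Thus $x$ is bounded and $1$-Lipschitz.

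**Step 3: the momentum.** Use the variable $\tau=e^{(1-\lambda)t}$, with values $\tau_l$ at the times $t_l$, and put $\Delta_l=\tau_{l+1}-\tau_l$. The definition of $t_{l+1}$ gives $\Delta_l=bs_l\tau_{l+1}$. Hence
$$
\frac m{s_l}=\frac{\lambda\tau_{l+1}}{\Delta_l},\qquad\frac m{s_l}-\lambda=\frac{\lambda\tau_l}{\Delta_l}. \tag{19}
$$
Let $S(v)=\sin^2(\pi(1+v)/4)$ on $[-1,1]$, extended by $0$ to the left and by $1$ to the right. With $w_l=\frac12\min(\Delta_{l-1},\Delta_l)$ and $w_0=\Delta_0/2$, set
$$
\chi_l(\tau)=S\Big(\frac{\tau-\tau_l}{w_l}\Big)-S\Big(\frac{\tau-\tau_{l+1}}{w_{l+1}}\Big).
$$
From now on take $t\ge t_2$. There $\chi_0=0$, and the $\chi_l$ form a partition of unity with at most two consecutive terms nonzero. The function $\chi_l$ vanishes unless $t\in[t_{l-1},t_{l+2}]$, when both $i_l$ and $i_{l+1}$ are on duty. Since $S(v)+S(-v)=1$, we have $\int_{\mathbb R}\chi_l\,d\tau=\Delta_l$.

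For $l\ge1$, define
$$
\pi_l(\tau)=\lambda\tau_l\int_{-\infty}^{\tau}\Big(\frac{\chi_{l-1}}{\Delta_{l-1}}-\frac{\chi_l}{\Delta_l}\Big),\qquad p(t)=\frac{\rho^me^{-t}}{1-\lambda}\sum_{l\ge1}\pi_l(\tau)\,\mathbf e_{i_l}.
$$
The integrand has total integral zero. It is nonnegative before the transition around $\tau_l$, decreasing during it, and nonpositive after it. So $\pi_l\ge0$, and $\pi_l$ vanishes outside duty $l$. Coordinates with positive momentum therefore have velocity $-1$. By (19),
$$
\dot p+p=\phi^m\sum_l\chi_l\Big(\frac m{s_l}(\mathbf e_{i_{l+1}}-\mathbf e_{i_l})+\lambda\,\mathbf e_{i_l}\Big). \tag{20}
$$

**Step 4: the loss.** For each triple $A=(i,j,\delta)$ with $i\ne j$ in $\{1,\dots,2n\}$ and $\delta\in\{0,1\}$, define
$$
\varphi_A(x)=e^{bx_i}(x_j-x_i+\delta).
$$
Let $A_l=(i_l,i_{l+1},\delta_l)$. By (18), $\varphi_{A_l}(x(t))=\phi(t)$ whenever $\chi_l\ne0$. Differentiating $\log\varphi_A$ shows that the right side of (20) equals $\sum_l\chi_l\nabla(\varphi_{A_l}^m)(x(t))$.

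Add one coordinate $\sigma_A$ for each triple. These coordinates carry zero momentum and follow the path
$$
\sigma(t)=\kappa\,\phi(t)\sum_l\sqrt{\chi_l}\ \mathbf e_{A_l},\qquad\text{so that }|\sigma(t)|=\kappa\,\phi(t).
$$
Each $w_l$ is comparable to $\phi(t_l)\tau_l$, so $|\frac d{dt}\sqrt{\chi_l}|\le C/\phi(t)$. Hence $\sigma$ is $1$-Lipschitz if the constant $\kappa>0$ is small.

Let $\psi(v)$ be $v^m$ times a nonnegative semialgebraic $C^2$ cutoff that has compact support in $(0,\infty)$ and equals $1$ near $1/\kappa$. Define
$$
f(x,\sigma)=\sum_A\sigma_A^2\,|\sigma|^{m-2}\,\psi\Big(\frac{\varphi_A(x)}{|\sigma|}\Big),\qquad f(x,0)=0 .
$$
As a function of $(\sigma,\varphi_A)$, each summand is positively homogeneous of degree $m$ and $C^2$ away from the origin. So $f\ge0$ is locally Lipschitz, and for $\alpha>0$ it has a locally $\alpha$-Hölder gradient. It is definable in the real exponential field, which is o-minimal (Wilkie, 1996). Let $D$ be its Clarke subdifferential. Along our path $\sigma\ne0$, so $D=\{\nabla f\}$ there.

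At a point of the path, summands with $\sigma_A=0$ vanish together with their gradients. Near that point, the other summands add up to $\sum_A\sigma_A^2\varphi_A(x)^m/|\sigma|^2$, and at the point itself all of these $\varphi_A$ equal $\phi(t)$. Therefore
$$
f=\phi^m=\rho^me^{-\lambda t},\qquad\nabla_\sigma f=0,\qquad\nabla_xf=\sum_l\chi_l\nabla(\varphi_{A_l}^m)=\dot p+p .
$$
So $W=(x,\sigma)$ and $P=(p,0)$ form a bounded solution of (2) on $[t_2,\infty)$. Shifting time proves the theorem. ∎

### A.7 Proofs of Theorems 4 and 5

Put $t_k=\sum_{j<k}h_j$. Let $x$ interpolate the $W_k$ linearly at the times $t_k$, and let $p_t=P_k$ on $[t_k,t_{k+1})$. Then $x$ is $1$-Lipschitz.

Suppose that $\|g_t\|_*\le G'$ and $\|p_t\|_*\le G'$. For $t_k\le s\le t$, moving $s$ and $t$ back to the preceding grid times changes the left sides of (14) by at most $4G'h_k$. It therefore suffices to check (14) at grid times.

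For $h_k=a/(k+a)$ we have $|t_k-a\log k|\le C_a$. This gives the following consequence of Lemmas 6 and 7.

$(\ast)$ *Suppose that $x$ is bounded and that, for large $k$, $(x,p)$ is an $r_k$-solution on $[t_k,\infty)$, where $0<r_k\to0$. Suppose that $k^\nu r_k$ is eventually nondecreasing for some $0<\nu<a\theta_\alpha$. Then $f(W_k)$ converges to a critical value $f_\infty$, and $\limsup_k(f(W_k)-f_\infty)/r_k$ is bounded by a constant depending only on $a,\nu,\alpha$.*

To see this, choose $\theta\in(\nu/a,\theta_\alpha)$. Lemma 7 gives the limit $f_\infty$. Apply Lemma 6 with $c=f_\infty$ from a sufficiently late time, with $\varrho=r_k$ on $[t_k,t_{k+1})$. Its first term is $O(k^{-\theta a})=o(r_k)$. Its second term is at most a constant times $\sup_{j}(j/k)^{\theta a}r_j\le r_k$, where $j$ runs from the starting index to $k$.

*Proof of Theorem 4.* Take $g_t=\nabla f(x_t)$. Since $P_1=0$, we have $\|P_k\|_*\le G$. With $V=\operatorname{Orth}(P_{k+1})$,
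$$
\|P_{k+1}\|_*=\langle V,P_{k+1}\rangle\le(1-h_k)\|P_k\|_*+h_k\langle V,\nabla f(W_k)\rangle,
$$
$$
f(W_{k+1})\le f(W_k)-h_k\langle V,\nabla f(W_k)\rangle+Lh_k^2/2 .
$$
Adding these shows that one step contributes at most $Lh_k^2/2$ to the second expression in (14). Its contribution to the first is $\int_{t_k}^{t_{k+1}}(\nabla f(W_k)-g_t)\,dt$, whose norm is also at most $Lh_k^2/2$.

For constant $h$, we obtain a $C(G+L)h$-solution on every interval of length $1$, with $C$ absolute. Part (i) follows from Lemma 6. For $h_k=a/(k+a)$, we obtain an $r_k$-solution on $[t_k,\infty)$ with $r_k=C_a(G+L)/k$. Part (ii) follows from $(\ast)$ with $\nu=1<a/2$. ∎

*Proof of Theorem 5.* Let $G_k$ be the oracle output in (6), and put $V_k=\operatorname{Orth}_{\varepsilon_k}(P_k)$. Let $\mathcal F_k$ be generated by $(s_j,\xi_j)_{j<k}$, so that $P_k$, $W_k$ and $W_{k+1}$ are $\mathcal F_k$-measurable. Write $\bar g(y)=\mathbb E\,\mathsf g(y,\xi_1)$ and take $g_t=\bar g(x_t)$. By the uniform choice of $s_k$ and by (1),
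$$
\bar G_k:=\mathbb E[G_k\mid\mathcal F_k]=\frac1{h_k}\int_{t_k}^{t_{k+1}}g_t\,dt,\qquad f(W_{k+1})-f(W_k)=-h_k\langle V_k,\bar G_k\rangle .
$$
With $N_k=G_k-\bar G_k$, the momentum update reads
$$
P_{k+1}-P_k-\int_{t_k}^{t_{k+1}}(g-p)=h_kN_k. \tag{21}
$$

Let $\Psi_\varepsilon(P)=\sum\sqrt{\sigma^2+\varepsilon^2}$, summed over the $q$ singular values of the blocks of $P$. Its gradient is $\operatorname{Orth}_\varepsilon$, which is $1/\varepsilon$-Lipschitz in Frobenius norm (Mustafi et al., 2026, Section 2). It increases with $\varepsilon$, and
$$
\|P\|_*\le\Psi_\varepsilon(P)\le\|P\|_*+q\varepsilon,\qquad\langle P,\operatorname{Orth}_\varepsilon(P)\rangle\ge\|P\|_*-q\varepsilon .
$$
So $\mathcal H_k=f(W_k)+\Psi_{\varepsilon_k}(P_k)$ is within $q\varepsilon_k$ of $H_{t_k}$, and
$$
\mathcal H_{k+1}-\mathcal H_k+h_k\|P_k\|_*\le h_k\langle V_k,N_k\rangle+qh_k\varepsilon_k+\frac{h_k^2}{2\varepsilon_k}|G_k-P_k|^2. \tag{22}
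$$

Put $G=\Gamma(R)$. Consider the martingale in $\Theta\times\mathbb R$ with increments
$$
h_j\big(\sqrt q\,N_j,\ \langle V_j,N_j\rangle\big)\,\mathbf 1_{\{\|W_j\|,\|W_{j+1}\|\le R\}} .
$$
These have norm at most $3\sqrt q\,Gh_j$, and $\sum_{j\ge k}h_j^2\le a^2/k$. By the martingale inequality, the probability that some partial sum starting at $j=2^i$ has norm above $6a\sqrt q\,G\sqrt{2^{-i}\log i}$ is at most $2i^{-2}$. By the Borel–Cantelli lemma, almost surely, for all large $k$, every sum over an interval of indices in $[k,\infty)$ has norm at most $C_a\sqrt q\,G\sqrt{\log\log k/k}$.

On the event $\{\sup_k\|W_k\|\le R\}$, all the indicators equal $1$, and $|G_k|,|P_k|\le G$. The last two terms of (22), summed from $k$ to infinity, are then $O(k^{-1/2})$. The errors $q\varepsilon_k$ and the off-grid errors are also $O(k^{-1/2})$. Since $\|\cdot\|_*\le\sqrt q\,|\cdot|$, (21) and (22) show that for large $k$ we have an $r_k$-solution on $[t_k,\infty)$, with
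$$
r_k=C_a\sqrt q\,G\sqrt{\log\log k/k}.
$$
The rate follows from $(\ast)$ with $\alpha=0$ and $\nu=1/2<a/3$.

Finally, suppose that $f$ is coercive and $\Gamma$ is bounded by a polynomial. We always have $\|W_k\|\le\|W_1\|+a\log k$. So $|G_k|$, $|P_k|$ and $|N_k|$ are bounded by a constant times a fixed power of $\log(k+2)$. The last two terms of (22) are therefore summable, and the martingale $\sum_kh_k\langle V_k,N_k\rangle$ is bounded in $L^2$. Hence $\sup_kf(W_k)\le\sup_k\mathcal H_k<\infty$ almost surely, and the iterates are bounded. ∎

### A.8 Proof of Corollary 1

The loss is a composition of real-analytic maps and ReLUs. On each ball, it and its backpropagation field are globally subanalytic, hence definable. The convex hull of that field is conservative (Bolte and Pauwels, 2021), so Assumption 1 holds. Without ReLU the loss is analytic and has regularity $1$.

Since $J_N\ge0$, the loss $f$ is coercive, and (3) bounds every solution of (2). Each operation in the model is either polynomial or globally Lipschitz: the latter covers the activations, the softmax in attention and routing, and log-sum-exp. So per-sample backpropagation outputs grow at most polynomially in $\|W\|$. Theorems 1 and 5 now apply. ∎

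### A.9 Scope and open directions

Theorem 2 uses the freedom that the inclusion (2) leaves at rank-deficient momenta, and its losses are not analytic. We do not know whether the worst-case exponent improves for the single selection $\dot W=-\operatorname{Orth}(P)$, or for analytic losses. We also do not claim that the thresholds on $a$ in Theorems 4 and 5 are necessary.

The exponent in Theorem 1 is the same for every number of particles, but $E_*$ may depend on that number, so the theorem does not pass directly to the mean-field equation. An effective bound on $E_*$ for a given architecture would be a first step toward explicit iteration counts.
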